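# When do common parameters increase the power of equivalence tests for regression curves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two dose response curves have parameters in common, a joint fit estimates their difference at least as precisely as separate fits, at every dose. We ask whether equivalence is then easier to establish. For the confidence band test in normal linear models with unknown variance, we prove that a joint fit cannot reduce a power that exceeds 1/2. This holds at levels up to 0.1 in every design with at least four residual degrees of freedom, and it holds asymptotically in nonlinear models. The constant is sharp: a common placebo effect can reduce the power from almost 1/2 to almost 0. The constrained bootstrap test has no such guarantee. For the sigmoid Emax model, in every design with placebo, the top dose and at least three further doses, correctly assuming a common placebo effect can reduce its local power from almost 1 to almost 0.

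## 1 Introduction

Two regression curves are called equivalent if their maximal deviation is below a given margin. Two types of test are in common use. Liu et al. (2009), Gsteiger et al. (2011) and Bretz et al. (2018) apply the intersection-union principle of Berger (1982) and check whether a pointwise confidence band lies within the margins. At a single dose this is the two one-sided tests procedure of Schuirmann (1987). Dette et al. (2018) instead calibrate the estimated deviation by a constrained bootstrap, which was more powerful in their simulations. See Dette et al. (2024) for an extension to multi-regional trials.

Möllenhoff et al. (2019) adapted the bootstrap test to curves with common parameters, such as a common placebo effect. In their simulations the power grew with the number of parameters assumed to be common. It is natural to expect this in general, because a correct restriction reduces the covariance matrix of the least squares estimate. To our knowledge, it has not been asked whether the expectation is justified.

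A comparison of variances does not settle the question. Equivalence must be shown at all doses at once, and a joint fit also changes the correlations between doses and the distribution of the variance estimate. A smaller covariance matrix is known to increase the Gaussian probability of a convex set that is symmetric (Anderson, 1955) or has its barycenter at the mean (Milman et al., 2026, Lemma 1.13). Rejection regions are generally not centered at the true parameter. The closest earlier result is that central sections of a convex set of Gaussian measure above 1/2 have at least the measure of the set; see Dadush et al. (2016). We use this fact, and it covers the band test with known variance. It does not cover the change in the degrees of freedom, for which we prove a new inequality for the $t$-test. It also does not show whether a loss of power can occur when the band shrinks as well, and it does not apply to the bootstrap.

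Section 2 introduces the models and tests. Section 3 gives the finite sample guarantee for the band test and shows that it is sharp. Section 4 treats nonlinear models and the bootstrap test. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Models with common parameters

We observe
$$Y_{\ell,i,j}=m_\ell(d_{\ell,i},\beta_\ell)+\eta_{\ell,i,j},\qquad j=1,\dots,n_{\ell,i},\quad i=1,\dots,k_\ell,\quad \ell=1,2,$$
with independent $N(0,\sigma^2)$ errors, unknown $\sigma^2$ and total sample size $n$. The doses lie in a compact set $\mathcal D$. Put $\beta=(\beta_1,\beta_2)\in\mathbb R^p$ and
$$\Delta(d,\beta)=m_1(d,\beta_1)-m_2(d,\beta_2),\qquad d_\infty(\beta)=\max_{d\in\mathcal D}|\Delta(d,\beta)|.$$
The hypotheses are $H_0:d_\infty\ge\varepsilon$ and $H_1:d_\infty<\varepsilon$.

The assumption that $p'$ parameters are common to both curves restricts $\beta$ to a subspace $V$ of codimension $p'$. *Throughout, this assumption is true.* The *separate fit* is the unrestricted least squares estimate, and the *joint fit* is the least squares estimate over $V$. An index 0 refers to the joint fit.

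In a linear model we have $\Delta(d,\beta)=f(d)^T\beta$, where $f$ is assumed continuous. Let the design matrix $X$ have full rank and let the columns of $R$ be a basis of $V$. The two fits are normal with mean $\beta$ and covariance matrices $\sigma^2\Sigma$ and $\sigma^2\Sigma_0$, where
$$\Sigma_0=R(R^TX^TXR)^{-1}R^T\ \le\ (X^TX)^{-1}=\Sigma \tag{2.1}$$
in the Loewner order. The residual degrees of freedom are $\nu=n-p$ and $\nu_0=\nu+p'$.

### 2.2 Two tests for equivalence

Let $\alpha<1/2$. Write $z$ and $t_\nu$ for the upper $\alpha$-quantiles of the standard normal and the $t_\nu$ distribution. Put $s(d)^2=f(d)^T\Sigma f(d)$, and let $S^2$ be the residual mean square. The **band test** rejects $H_0$ if
$$\max_{d\in\mathcal D}\big\{|\Delta(d,\hat\beta)|+t_\nu S\,s(d)\big\}<\varepsilon. \tag{2.2}$$
With the joint fit it uses the corresponding $\hat\beta_0$, $S_0$, $s_0$ and $\nu_0$. In linear models both versions have level $\alpha$. In nonlinear models, $f(d)$ and $X$ are the derivatives with respect to $\beta$ at the estimate.

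The **bootstrap test** computes $\hat d=d_\infty(\hat\beta)$. If $\hat d<\varepsilon$, it refits the model by least squares under the constraint $d_\infty=\varepsilon$; otherwise it keeps $\hat\beta$. It generates normal data from the resulting curves, using the residual variances of the two groups, and recomputes the statistic to obtain $\hat d^*$. It rejects if $\hat d$ is below the $\alpha$-quantile of $\hat d^*$, that is, if
$$\hat p=\mathbb P^*(\hat d^*\le\hat d)<\alpha. \tag{2.3}$$
With separate fits this is the test of Dette et al. (2018). With joint fits it is Algorithm 2.1 of Möllenhoff et al. (2019).

## 3 Finite sample properties

In this section the models are linear. Let $\pi$ and $\pi_0$ denote the power of the band test with the separate and the joint fit.

**Theorem 3.1.** *Let $\alpha\le0.1$ and $\nu\ge4$. For every design, every margin, every $\sigma^2$ and every $\beta\in V$,*
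$$\pi\le\max\{\pi_0,\tfrac12\}. \tag{3.1}$$
*More generally, (3.1) holds for the tests (2.2) based on any pairs $(\Sigma,\nu)$ and $(\Sigma_0,\nu_0)$ with $0\le\Sigma_0\le\Sigma$ and $\nu_0\ge\nu\ge4$.*

A trial planned for a power of 80% therefore keeps at least this power when further parameters are correctly assumed to be common. Additional observations also decrease $\Sigma$ and increase $\nu$, which gives a second consequence.

**Corollary 3.2.** *Let $\alpha\le0.1$ and $\nu\ge4$. Once the power of the band test exceeds $1/2$, it cannot be reduced by adding patients, however they are allocated. In particular, this holds for the two one-sided tests procedure.*

The next result shows that (3.1) is the only general relation between the two powers when $\pi\ge\alpha$.

**Theorem 3.3.** *Let $\alpha\le\pi\le1$ and $0\le\pi_0\le1$ satisfy (3.1). Then $(\pi,\pi_0)$ is a limit of pairs of powers attained under $H_1$, in linear models with $\nu\ge4$ whose only common parameter is the placebo effect.*

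In particular, $\pi$ can be arbitrarily close to $1/2$ while $\pi_0$ is arbitrarily close to 0.

## 4 Nonlinear dose response models

We now let $n\to\infty$ under the regularity conditions of Section 6.1. Fix $\beta^*\in V$, let $f(d)$ be the gradient of $\Delta(d,\cdot)$ at $\beta^*$, and define the set of signed extremal points
$$\mathcal E=\{(d,e)\in\mathcal D\times\{-1,1\}:\ e\Delta(d,\beta^*)=d_\infty(\beta^*)\}.$$
A *local alternative* is a sequence of parameters $\beta^*+b/\sqrt n$ with $b\in V$, and of margins $d_\infty(\beta^*)+\delta/\sqrt n$, such that
$$g(d,e):=\delta-ef(d)^Tb>0\quad\text{on }\mathcal E.$$
This includes a fixed margin ($\delta=0$) and identical curves ($d_\infty(\beta^*)=0$).

**Theorem 4.1.** *Let $\alpha<1/2$. Along every local alternative the powers of the two band tests converge, and the limits satisfy (3.1).*

For the bootstrap test we consider the sigmoid Emax model
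$$m(d)=E_0+\frac{E\,d^h}{\theta^h+d^h},\qquad d\in[0,D],\quad E,h,\theta>0, \tag{4.1}$$
in both groups. All parameters are estimated, and the joint fit assumes only that the placebo effect $E_0$ is common.

**Theorem 4.2.** *Let each group have at least five doses, including $0$ and $D$, with arbitrary positive limiting proportions. Let $\alpha<1/2$, $\varepsilon,\sigma,\eta>0$ and $K\ge1$. There is a local alternative in model (4.1), with fixed margin $\varepsilon$, along which the following hold for all large $n$.*

*(a) The bootstrap test with separate fits and $n$ patients has power greater than $1-\eta$.*

*(b) For each fixed $c\in[1,K]$, the bootstrap test with joint fits and $\lfloor cn\rfloor$ patients has power less than $\eta$.*

*(c) With $n$ patients, both band tests have power greater than $1-\eta$.*

The theorem applies to the balanced design with doses $0,1,2,3,4$ used by Möllenhoff et al. (2019). Parts (b) and (c) also show that the bootstrap test can be far less powerful than the band test.

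The curves in the proof have two extremal points: a low dose, where the difference is poorly estimated, and the top dose, where it is well estimated. The statistic $\hat d$ picks the point closest to the margin in absolute terms. The constrained fit picks the point closest to the margin in units of standard errors. With separate fits, both pick the top dose. The joint fit lowers the standard error there, so the constrained fit switches to the low dose. The bootstrap then compares a precisely estimated distance from the margin with the large noise at the low dose, and it does not reject.

## 5 Conclusion

For the band test, a correct assumption of common parameters is safe at every power above $1/2$, and the threshold cannot be lowered. For the constrained bootstrap test there is no such threshold, even in the sigmoid Emax model with a balanced design.

The examples in Theorem 4.2 have a very small $ED_{50}$ in one group. They rule out a general guarantee, but do not indicate how often losses occur in practice. They are consistent with the gains in Scenario 3 of Möllenhoff et al. (2019), where the extremal point is unique. Our results assume normal errors with a common variance. We do not claim that the conditions $\alpha\le0.1$ and $\nu\ge4$ are the weakest possible.

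## 6 Appendix: Proofs

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\gamma_p$ for the standard Gaussian measure on $\mathbb R^p$, and $\psi$ for the digamma function.

### 6.1 Assumptions

The following conditions are used only for Section 4.

1. The doses are fixed and $n_{\ell,i}/n\to\zeta_{\ell,i}>0$.
2. Estimates are computed over a compact set $B$ with interior point $\beta^*$. The regression functions and their gradients in $\beta$ are continuous on $\mathcal D\times B$.
3. The map $\mu$ that sends $\beta$ to the vector of means at the design points is injective on $B$, and its derivative at $\beta^*$ has full column rank.

Model (4.1) satisfies condition 3 for the designs of Theorem 4.2. Indeed, dose 0 determines $E_0$. Further, $1/(m-E_0)=1/E+(\theta^h/E)d^{-h}$, and a nonzero combination of $1,d^{-h},d^{-h'}$ has at most two positive zeros. The rank condition is checked in Section 6.7.

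### 6.2 Sections of convex sets

Ehrhard (1983) proved that for nonempty open convex sets $A,A'\subset\mathbb R^p$ and $0<\tau<1$,
$$\Phi^{-1}\big(\gamma_p(\tau A+(1-\tau)A')\big)\ge\tau\,\Phi^{-1}(\gamma_p(A))+(1-\tau)\,\Phi^{-1}(\gamma_p(A')).$$
The following consequence is known (see Dadush et al., 2016). We include the short proof.

**Lemma 6.1.** *Let $C\subset\mathbb R^p\times\mathbb R^q$ be open and convex, with sections $C_y=\{x:(x,y)\in C\}$.*

*(a) The function $G(y)=\Phi^{-1}(\gamma_p(C_y))$ is concave on $\Omega=\{y:C_y\neq\emptyset\}$.*

*(b) $\gamma_{p+q}(C)\le\max\{\gamma_p(C_0),1/2\}$.*

*Proof.* Part (a) follows from Ehrhard's inequality. For (b), note that $\Omega$ is open and convex. If $0\notin\Omega$, then $C$ lies in a half-space of measure $1/2$. If $G(0)=\infty$, there is nothing to prove. Otherwise $G$ is finite on $\Omega$, and $G(y)\le G(0)+a^Ty$ for some vector $a$. With $Y$ standard normal,
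$$\gamma_{p+q}(C)\le\mathbb E\,\Phi(G(0)+a^TY)=\Phi\Big(\frac{G(0)}{\sqrt{1+|a|^2}}\Big)\le\max\{\Phi(G(0)),\tfrac12\}.\qquad\square$$

### 6.3 The distribution of the width of the band

For real $\nu\ge4$, let $U_\nu=t_\nu(\chi^2_\nu/\nu)^{1/2}$. Let $F_\nu$ and $p_\nu$ be its distribution function and density, extended by zero to $[-\infty,0]$. The derivative $p_\nu'$ is bounded and continuous. The derivative $\partial_\nu F_\nu(u)$ is bounded in $u$, locally uniformly in $\nu$, because it is at most $\int|\partial_\nu p_\nu|$ in absolute value.

**Lemma 6.2.** *The function $u_\nu=F_\nu^{-1}\circ\Phi$ is convex.*

*Proof.* We show that $\Phi^{-1}\circ F_\nu$ is concave on $(0,\infty)$. If it is not, lowering a chord slightly gives an increasing affine function $l$ such that $F_\nu-\Phi\circ l$ has signs $+,-,+$ at three increasing points. This difference is negative at 0 and vanishes at infinity. Its derivative therefore has signs $+,-,+,-$ at four increasing positive points.

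The same signs are taken by $\log p_\nu-\log(l'\cdot\varphi\circ l)$, so this function has a negative third divided difference. But it equals $(\nu-1)\log u$ plus a quadratic polynomial, and so has a positive third derivative. This is a contradiction. $\square$

The next lemma is the main step. It says that decreasing the degrees of freedom is at least as unfavorable as adding Gaussian noise to $U_\nu$.

**Lemma 6.3.** *If $\alpha\le0.1$ and $\nu\ge4$, there is a constant $\kappa_\nu>0$ such that*
$$\partial_\nu F_\nu(u)+\kappa_\nu\,p_\nu'(u)\ge0\qquad\text{for all }u.$$

*Proof.* Put $a=\nu/2$, and let $H_a$ and $h_a$ be the distribution function and density of the gamma law with shape $a$ and rate 1.

*Step 1: a formula for $\partial_aH_a$.* Define
$$\Lambda(x)=\int_0^\infty\frac{e^{-s}}{x+s}\,ds,\qquad w(x)=\int_0^1r^{a-1}\Lambda((1-r)x)\,dr.$$
The function $\Lambda$ is decreasing, and $x\Lambda(x)$ is increasing and concave. Moreover, $x\Lambda'(x)=x\Lambda(x)-1$. It follows that

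- $w'<0$;
- $xw(x)$ is concave;
- $xw'(x)$ is increasing, so $y\mapsto w(e^y)$ is convex.

Differentiation and an integration by parts give, respectively,
$$xw'(x)-xw(x)=-\frac1a-x\int_0^1r^a\Lambda((1-r)x)\,dr,$$
$$a\,w(x)=\Lambda(x)+x\int_0^1(r^a-1)\Lambda((1-r)x)\,dr+\int_0^1\frac{1-r^a}{1-r}\,dr.$$
The last integral is $\psi(a+1)-\psi(1)$. Since $\Lambda(x)+\log x\to\psi(1)$ as $x\to0$, we also have $\int_0^x\Lambda=\Lambda(x)+\log x-\psi(1)$. Adding the two identities yields
$$xw'(x)+(a-x)w(x)=\psi(a)-\log x.$$
Consequently
$$\partial_aH_a(x)=-x\,h_a(x)\,w(x), \tag{6.1}$$
because both sides have derivative $(\log x-\psi(a))h_a(x)$ and vanish at infinity.

*Step 2: use of the level.* Let $\lambda=a/t_\nu^2$, $L=d\log\lambda/da$ and $x_0=a-1/2$. For $u>0$ put $x=\lambda u^2$, so that $F_\nu(u)=H_a(x)$. By (6.1) and direct differentiation,
$$\partial_aF_\nu(u)=x\,h_a(x)\{L-w(x)\},\qquad p_\nu'(u)=4\lambda h_a(x)(x_0-x). \tag{6.2}$$
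The definition of $t_\nu$ says that $\int_0^\infty F_\nu(u)\varphi(u)\,du=\alpha$ for all $\nu$. Differentiating in $a$ and using (6.2) gives $L=\mathbb E\,w(\Gamma)$, where $\Gamma$ has the gamma law with shape $x_0+1$ and rate $1+t_\nu^2/\nu$.

We have $\psi(x_0+1)\le\log x_0+1/(2x_0)$ and $t_\nu^2\ge z^2>1.6$. Using $\log(1+y)\ge2y/(2+y)$, we obtain for $\nu\ge4$
$$\mathbb E\log\Gamma=\psi(x_0+1)-\log\Big(1+\frac{t_\nu^2}{\nu}\Big)\le\log x_0+\frac1{\nu-1}-\frac{1.6}{\nu+0.8}\le\log x_0.$$
As $w(e^y)$ is convex and decreasing, Jensen's inequality gives $L\ge w(x_0)$.

*Step 3: a tangent line.* By concavity of $xw(x)$,
$$xw(x)\le xw(x_0)+x_0w'(x_0)(x-x_0).$$
Hence $x\{L-w(x)\}\ge x_0|w'(x_0)|(x-x_0)$. By (6.2), the claim holds with $\kappa_\nu=x_0|w'(x_0)|/(8\lambda)$. $\square$

### 6.4 Proof of Theorem 3.1

By rescaling we may take $\sigma=1$. Write $\pi(\Sigma,\nu)$ for the power of (2.2).

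*Step 1: the covariance matrix.* Let $Z,Y\in\mathbb R^p$ and $Z'\in\mathbb R$ be independent and standard normal. We may represent
$$\hat\beta=\beta+\Sigma_0^{1/2}Z+(\Sigma-\Sigma_0)^{1/2}Y,\qquad t_\nu S=u_\nu(Z').$$
Since $s_0\le s$, the rejection region is contained in the set of $(Z,Z',Y)$ for which
$$\max_d\big\{|f(d)^T\hat\beta|+u_\nu(Z')s_0(d)\big\}<\varepsilon.$$
This set is open, and it is convex by Lemma 6.2. Its section at $Y=0$ has probability $\pi(\Sigma_0,\nu)$. Lemma 6.1(b) gives
$$\pi(\Sigma,\nu)\le\max\{\pi(\Sigma_0,\nu),\tfrac12\}. \tag{6.3}$$

*Step 2: the degrees of freedom.* Put $\Pi(\nu)=\pi(\Sigma_0,\nu)$ for real $\nu\ge4$. If $s_0\equiv0$, then $\Pi$ is constant, so assume otherwise. The function
$$Q(x,u)=\max_d\big\{|f(d)^T(\beta+\Sigma_0^{1/2}x)|+u\,s_0(d)\big\}-\varepsilon$$
is jointly convex and nondecreasing in $u\in\mathbb R$. There is thus a random variable $T\in[-\infty,\infty)$, depending only on $Z$, such that $Q(Z,u)<0$ exactly when $u<T$. Hence $\Pi(\nu)=\mathbb EF_\nu(T)$.

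Fix $\nu$ with $\Pi(\nu)>1/2$ and consider
$$M(y)=\mathbb EF_\nu(T+y)=\mathbb P\big(Q(Z,u_\nu(Z')-y)<0\big)<1.$$
The function $Q(x,u_\nu(x')-y)$ is convex in $(x,x',y)$. By Lemma 6.1(a), $\Phi^{-1}\circ M$ is concave near 0, and it is positive there. Since $\Phi$ is increasing and concave on $(0,\infty)$, the function $M$ is concave near 0. Therefore $\mathbb Ep_\nu'(T)=M''(0)\le0$, and Lemma 6.3 yields
$$\Pi'(\nu)=\mathbb E\,\partial_\nu F_\nu(T)\ge-\kappa_\nu\,\mathbb Ep_\nu'(T)\ge0.$$
Thus $\Pi'\ge0$ wherever $\Pi>1/2$, so $\Pi(\nu)>1/2$ implies $\Pi(\nu_0)\ge\Pi(\nu)$. Together with (6.3) and (2.1), this proves the theorem. $\square$

### 6.5 Proof of Theorem 3.3

On $\mathcal D=[0,2k]$ consider the model
$$m_\ell(d,\beta_\ell)=\beta_{\ell,0}+\sum_{i=1}^k\beta_{\ell,i}\,(1-|d-2i+1|)_+$$
with $\beta_{1,0}=\beta_{2,0}$. In each group, allocate $N_0$ patients to placebo and $N_1$ patients to each dose $2i-3/2$, $i=1,\dots,k$. Let $D_0,\dots,D_k$ be the differences between the groups' sample means at these doses.

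The expression maximized in (2.2) is convex in $d$ between consecutive integers, so only integers matter. At $d=2i-1$, the separate and the joint fit estimate $\Delta$ by $2D_i-D_0$ and $2D_i$. At even integers they estimate it by $D_0$ and 0.

Put $\omega^2=\operatorname{Var}(2D_i)=8\sigma^2/N_1$. Choose $\Delta(2i-1,\beta)=\varepsilon-g\omega$ for all $i$, where $g>0$. Let $N_0,N_1\to\infty$ with $N_1/(4N_0)\to\tau^2>0$. The constraints at even integers, and those at the lower margin, then hold with probability tending to one. The two powers converge to
$$\mathbb P\big(M_k+\tau Z+z\sqrt{1+\tau^2}<g\big)\quad\text{and}\quad\mathbb P(M_k+z<g),$$
where $M_k$ is the maximum of $k$ independent standard normal variables and $Z$ is a further one.

For $k=1$, these limits are $\Phi(g/\sqrt{1+\tau^2}-z)$ and $\Phi(g-z)$. They fill the region $\alpha<\pi<\pi_0<1$.

Now fix $\pi_0\in(0,1)$, take $g=z+\Phi^{-1}(\pi_0^{1/k})$ and let $k\to\infty$. The second limit equals $\pi_0$. Since $M_k-\Phi^{-1}(\pi_0^{1/k})\to0$ in probability, the first tends to
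$$\Phi\Big(-z\,\frac{\sqrt{1+\tau^2}-1}{\tau}\Big).$$
This takes every value in $(\alpha,1/2)$ as $\tau$ varies. Taking the closure of the two regions proves the theorem. $\square$

### 6.6 Asymptotic properties of the tests and proof of Theorem 4.1

Let $J=\sigma^{-2}\sum_{\ell,i}\zeta_{\ell,i}\nabla m_\ell(d_{\ell,i})\nabla m_\ell(d_{\ell,i})^T$, with gradients in $\beta$ taken at $\beta^*$. From now on $\Sigma=J^{-1}$ and $\Sigma_0=R(R^TJR)^{-1}R^T\le\Sigma$, and $s,s_0$ are defined from these matrices.

Conditions 2 and 3 imply $|\mu(\beta)-\mu(\beta^*)|\ge c|\beta-\beta^*|$ on $B$, for some $c>0$. Under a local alternative, a least squares estimate over any closed set containing $\beta^*$ is therefore within $O_{\mathbb P}(n^{-1/2})$ of $\beta^*$.

By Skorokhod's theorem we may assume that the standardized cell means and the variance estimates converge almost surely. In the coordinate $v=\sqrt n(\beta-\beta^*)$, the least squares criterion then converges locally uniformly to
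$$\sigma^2(v-\xi)^TJ(v-\xi), \tag{6.4}$$
up to terms not depending on $v$. Here $\xi\sim N(b,\Sigma)$ for the separate fit. For the joint fit, $v\in V$ and $\xi\sim N(b,\Sigma_0)$. In particular $\sqrt n(\hat\beta-\beta^*)\to\xi$. The same argument applies when $b$ and the error variances are replaced by convergent sequences.

We also use the elementary fact that, if continuous functions $r_n$ converge uniformly to $r$, then
$$\sqrt n\Big(\max_{d,e}\big\{e\Delta(d,\beta^*)+r_n(d,e)/\sqrt n\big\}-d_\infty(\beta^*)\Big)\to\max_{\mathcal E}r. \tag{6.5}$$

*Proof of Theorem 4.1.* By (6.5), the difference of the two sides of (2.2), multiplied by $\sqrt n$, converges in distribution to $Q(Z)$. Here $Z$ is standard normal and
$$Q(x)=\max_{(d,e)\in\mathcal E}\big\{ef(d)^T\Sigma^{1/2}x+z\,s(d)-g(d,e)\big\}.$$
For the joint fit, replace $\Sigma,s$ by $\Sigma_0,s_0$.

We check that $\mathbb P(Q(Z)=0)=0$. Otherwise, by convexity, $Q$ vanishes on a ball. An affine function attaining the maximum at the center of this ball must be constant. Its value is then $-g(d,e)<0$, a contradiction.

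The powers therefore converge to $\mathbb P(Q(Z)<0)$. Step 1 of Section 6.4 applies to these limits, with the constant $z$ in place of $u_\nu(Z')$, and gives (3.1). $\square$

Now suppose that $\delta=0$ and $\mathcal E=\{(x_1,e_1),(x_2,e_2)\}$. Put $a_j=-e_jf(x_j)$, and assume that the linear forms $a_j^Tv$ are linearly independent on $V$. For either fit, let $s_1,s_2$ be the standard deviations and $\rho$ the correlation of $A_j=a_j^T\xi$. Put $u_j=A_j/s_j$. By the preceding proof, the limiting power of the band test is $\mathbb P(u_1>z,\,u_2>z)$.

**Lemma 6.4.** *Almost surely on the event $\{0<u_1<u_2\}$,*
$$\hat p\to\mathbb P\big(s_1Z_1\ge A,\ \ s_2(u_2-\rho u_1+Z_2)\ge A\ \big|\ \xi\big),\qquad A=\min\{A_1,A_2\}.$$
*Here $Z_1,Z_2$ are standard normal with correlation $\rho$ and independent of $\xi$. On $\{0<u_2<u_1\}$ the same holds with the indices interchanged.*

*Proof.* By (6.5), locally uniformly in $v$,
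$$\sqrt n\{\varepsilon-d_\infty(\beta^*+v/\sqrt n)\}\to\min_ja_j^Tv.$$
Hence $\sqrt n(\varepsilon-\hat d)\to A>0$, and the constrained fit is used for large $n$. Its local coordinate is bounded, and all its limit points lie in $N=\{v:\min_ja_j^Tv=0\}$. For the joint fit, all vectors are understood to lie in $V$.

Conversely, each $v\in N$ is a limit of points satisfying the constraint. To see this, choose $v_0\in V$ with $a_1^Tv_0=a_2^Tv_0=1$, and apply the intermediate value theorem between $v-\tau v_0$ and $v+\tau v_0$ for small $\tau$. All limit points of the constrained fit therefore minimize (6.4) on $N$.

In the metric given by $J$, the distance from $\xi$ to the hyperplane $\{a_j^Tv=0\}$ is $u_j$. The projection $\bar v$ of $\xi$ onto the first hyperplane satisfies $a_2^T\bar v=s_2(u_2-\rho u_1)>0$. It thus belongs to $N$ and is the unique minimizer.

The bootstrap data are therefore generated at local parameters converging to $\bar v$. Conditionally on the data, $\sqrt n(\varepsilon-\hat d^*)$ converges in distribution to $\min_j(a_j^T\bar v+s_jZ_j)$. This law is continuous, and the claim follows. $\square$

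### 6.7 Proof of Theorem 4.2

*Step 1: the curves.* For $0<\theta<1$ put
$$x=\frac{D}{1+\sqrt{2(D+\theta)(D+1)/\theta}},\qquad E_1=\frac{\varepsilon(1+\theta/x)^2}{1-\theta},\qquad E_2=\frac{\varepsilon\theta(1+1/x)^2}{1-\theta}.$$
Let $\beta^*$ correspond to $m_1(d)=E_1d/(\theta+d)$ and $m_2(d)=E_2d/(1+d)$. Comparing the residues and the values at 0 shows that
$$\Delta(d,\beta^*)=\varepsilon\Big(1-\frac{\theta(d/x-1)^2}{(d+\theta)(d+1)}\Big).$$
The derivative $E_1\theta/(\theta+d)^2-E_2/(1+d)^2$ has only one positive zero. So $\Delta$ increases from 0 to $\varepsilon$ on $[0,x]$ and then decreases to $-\varepsilon$ at $D$. Thus $\mathcal E=\{(x,1),(D,-1)\}$, which gives $a_1=-f(x)$ and $a_2=f(D)$. Note that $x$ is of order $\sqrt\theta$ as $\theta\to0$.

*Step 2: the standard errors.* Write $s_1,s_2$ for the standard deviations of $A_1,A_2$ under the separate fit. Write $s_{0,1},s_{0,2}$ and $\rho_0$ for their standard deviations and correlation under the joint fit. We claim that, as $\theta\to0$,
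$$s_1\to\infty,\qquad\frac{s_{0,1}}{s_1}\to1,\qquad s_2\to\bar s,\qquad s_{0,2}\to\bar s_0\in(0,\bar s),\qquad\rho_0\to\bar\rho\in(-1,0). \tag{6.6}$$

The partial derivatives of $m_1$ with respect to its four parameters span the same space as
$$(\phi_0,\phi_1,\phi_2,\phi_3)(d)=\frac{\big(\theta^2,\ d^2,\ d,\ d\log(1/d)\big)}{(\theta+d)^2}.$$
For $m_2$, replace $\theta$ by 1. By Rolle's theorem, a nonzero combination of these functions has at most three zeros in $[0,\infty)$. This verifies the rank condition of Section 6.1.

Under the separate fit, write the limiting estimation errors of the two curves as $\sum_jc_j\phi_j(d)$ and $W(d)$. They are independent, and the law of $W$ does not depend on $\theta$. The errors of the joint fit have the same law conditioned on $c_0=W(0)$.

On the design, $\phi_0$ converges to the indicator of placebo. The vector $(\phi_1,\phi_2,\phi_3)$ vanishes at placebo and converges to $q(d)=(1,\,1/d,\,\log(1/d)/d)^T$ at the active doses. A nonzero combination of the components of $q$ has at most two positive zeros. Hence the $c_j$ have a nondegenerate limit law, in which $c=(c_1,c_2,c_3)^T$, $c_0$ and $W$ are independent. In this limit, conditioning on $c_0=W(0)$ leaves $c$ unchanged and independent of $W$.

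At the point $x$ we have $\phi_3(x)\to\infty$ and $\phi_2(x)/\phi_3(x)\to0$, while $\phi_0(x)$, $\phi_1(x)$ and the variance of $W(x)$ stay bounded. For both fits, the covariance matrix of $(A_1/\phi_3(x),A_2)$ therefore converges to that of
$$\big(-c_3,\ \ q(D)^Tc-W(D)\big).$$
Conditioning lowers the variance of $W(D)$ by $\operatorname{Cov}(W(0),W(D))^2/\operatorname{Var}(c_0-W(0))$ and leaves it positive. So (6.6) follows once we show that
$$\operatorname{Cov}(W(0),W(D))\neq0\qquad\text{and}\qquad\operatorname{Cov}(c_3,\,q(D)^Tc)>0. \tag{6.7}$$

For an $r$-dimensional regression vector $\phi$ with nonsingular information matrix $\mathcal I=\sum_i\zeta_i\phi(d_i)\phi(d_i)^T$, the Cauchy–Binet formula gives
$$\det(\mathcal I)\ y^T\mathcal I^{-1}\phi(D)=\sum_{|I|=r-1}\Big(\prod_{i\in I}\zeta_i\Big)\det(y,\phi_I)\det(\phi(D),\phi_I). \tag{6.8}$$
Here $\phi_I$ has columns $\phi(d_i)$, $i\in I$, in increasing order of dose. For both systems considered above, the bounds on the number of zeros show that the determinant at $r$ increasing points has a constant nonzero sign.

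For group 2, take $r=4$ and $y=\phi(0)$. All terms in (6.8) are nonpositive, and a term with three interior doses is negative. This proves the first part of (6.7).

For the second part, take $r=3$, $\phi=q$ on the active doses of group 1, and
$$y=(0,0,1)^T=\lim_{d\to0}\frac{d\,q(d)}{\log(1/d)}.$$
All terms are then nonnegative. A term with two interior doses $d_i<d_j$ is positive, because $\det(y,q_I)=1/d_j-1/d_i\ne0$. This completes the proof of (6.6).

*Step 3: the alternative.* Put $\kappa=(\bar s_0/\bar s)^{1/2}<1$. Choose $r>0$ with $4\Phi(-r)<\eta$, and then $M$ so large that
$$(1-\kappa)M>2r,\qquad\kappa M-r>z,\qquad\Phi\big(\bar\rho(M-r)\big)<\tfrac12-\alpha. \tag{6.9}$$
For small $\theta$ we have $|\rho_0|<1$, so the two linear forms are independent on $V$. We can thus choose $b\in V$ with
$$a_1^Tb=Ms_1,\qquad a_2^Tb=M(s_2s_{0,2})^{1/2}.$$
Both numbers are positive, so this is a local alternative.

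Using $\lfloor cn\rfloor$ patients amounts to replacing $b$ by $\sqrt c\,b$. By (6.6), as $\theta\to0$, the mean of $(u_1,u_2)$ tends to $(M,\kappa M)$ for the separate fit with $n$ patients. For the joint fit it tends to $\sqrt c\,(M,M/\kappa)$. For each fit, consider the event that both $u_j$ are within $r$ of their means. It has probability greater than $1-\eta$. The following statements hold on this event for all sufficiently small $\theta$, uniformly in $c\in[1,K]$.

For the separate fit, (6.9) gives $z<u_2<u_1$. As $s_2<s_1$, we have $A=s_2u_2$. Lemma 6.4 with interchanged indices gives
$$\lim\hat p\le\Phi(-u_2)<\alpha.$$
This proves (a).

For the joint fit, (6.9) gives $z<u_1<u_2$. Since $A\le s_{0,2}u_2$, Lemma 6.4 gives
$$\lim\hat p\ \ge\ \mathbb P\Big(Z_1\ge\frac{s_{0,2}u_2}{s_{0,1}},\ Z_2\ge\rho_0u_1\ \Big|\ \xi\Big)\ \ge\ \Phi\Big(-\frac{s_{0,2}u_2}{s_{0,1}}\Big)-\Phi(\rho_0u_1).$$
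As $\theta\to0$, the first term on the right tends to $1/2$, because $u_2$ is bounded and $s_{0,2}/s_{0,1}\to0$. The second is at most $\Phi(\bar\rho(M-r))+o(1)$. By (6.9), the difference exceeds $\alpha$ for small $\theta$. This proves (b).

For both fits, $u_1>z$ and $u_2>z$ on the event considered, which proves (c). $\square$
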